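# Dynamic Resource Allocation with Pausing: Guarantees Independent of the Horizon and the Number of Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the allocation of $M$ resource types to $N$ activities over $T$ periods. Each activity is a Markov decision process with nonnegative utilities that keeps its state while idle. Each task uses at most one unit of each of at most $\Delta$ resource types. Suppose every capacity is at least $C\epsilon^{-2}\ln(\Delta/\epsilon)$, for an absolute constant $C$. We give a randomized polynomial-time policy that never exceeds a capacity and, within $(1+\epsilon)T$ periods, earns in expectation a fraction $1-\epsilon$ of the linear programming bound for $T$ periods. The capacity requirement does not involve $N$, $M$, $T$ or the state spaces, and for this benchmark it is optimal up to the constant. With capacities as small as two, the policy earns a fraction that depends only on $\epsilon$ and $\Delta$.

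## 1 Introduction

Farias and Van Roy [7] introduced a model in which $N$ activities compete for $M$ types of resources over $T$ periods. In every period each activity performs a task, which uses resources, yields utility and moves the activity to a new state. We study this model with random transitions allowed, under the assumption that an idle activity stays where it is.

Their motivating example is a news organization that routes many documents among computers and human experts. Two features of that example play no part in their analysis: a document can wait, and any one task involves only a few kinds of resources. We ask how large each pool of resources must be for such a system to attain its linear programming (LP) bound. In particular, must the pools grow with the number of resource types or with the length of the activities?

Let $R$ be the smallest capacity, and suppose a task uses at most one unit of each of at most $\Delta$ types. The two algorithms of [7] have additive errors $\overline U MT/N$ and $O(\overline U\sqrt{N\ln(MT)}/R)$, where $\overline U$ bounds the time-averaged utility of an activity. Standard concentration arguments give a relative loss $\epsilon$ in two ways. One can abandon every activity that meets an overloaded resource, which works when $R$ is of order $\epsilon^{-2}\ln(\Delta T/\epsilon)$. Or one can stop the whole system while each overload is cleared, which works, with $\epsilon T$ additional periods, when $R$ is of order $\epsilon^{-2}\ln(M/\epsilon)$. Rounding theorems for sparse packing programs [3, 8] retain a dependence on $T$, because a trajectory enters up to $\Delta T$ constraints. For fixed capacities, all of these guarantees vanish as $M$ and $T$ grow.

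We show that the size of the system is irrelevant.

- If $R\ge C\epsilon^{-2}\ln(\Delta/\epsilon)$, a fraction $1-\epsilon$ of the LP bound for $T$ periods can be earned in $(1+\epsilon)T$ periods (Theorem 3). For this benchmark, the requirement cannot be weakened by more than a constant factor (Theorem 1).
- With no additional periods, the error in average utility is $O(\overline u\sqrt{\ln(2\Delta R)/R})$, where $\overline u$ is the largest utility of a single task (Corollary 1).
- For every $R\ge2$, a fraction of order $(\epsilon/\Delta)^{O(1/R)}$ can be earned in $(1+\epsilon)T$ periods (Theorem 4). Unit capacities are covered when consumptions and capacities are integers (Theorem 5).

The multiplicative guarantees are false without pausing, and also without the additional periods (Theorem 2).

The difficulty is that a paused activity returns at a time the plan did not foresee, together with the others that were paused with it. This can cause new overloads. Feedback of this kind can destabilize a queueing network in which every server has spare capacity [4]. Our policy replaces paused activities by simulated copies, as the Moser–Tardos algorithm [15] resamples variables, and records what it replaced. Later it serves the recorded tasks and undoes the resampling. The two moves are balanced so that the visible positions of the activities remain *exactly independent* at all times.

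The stochastic model is a weakly coupled dynamic program [2]. Asymptotic optimality results for such programs, such as [5, 9, 19], allow idle activities to change state. However, they let capacities grow with $N$ for a fixed set of resources, and they depend on the horizon or on assumptions about the long-run dynamics. For a single resource and activities that can pause, constant-factor approximations are known [13]. Closest in spirit is the theorem of Leighton, Maggs and Rao [12] on packet routing, which is also free of the size of the network. It treats simple paths that are known in advance and use one edge at a time, and it delivers every packet at the cost of a constant factor in time. We give up a small fraction of the activities. In exchange we lose only a factor $1+\epsilon$ in time, and we allow bundles of resources, repeated visits and routes that are revealed as they unfold.

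Several ingredients are borrowed. Resampling only some users of an overloaded resource is due to Harris and Srinivasan [8]. Our records form heaps in the sense of [6, 18], and we count them by the branching argument of [15] (see also [11]). Serving the newest record first imitates the last-come-first-served queues of product-form networks [10]. Shah, Walton and Zhong [16] emulated a product-form network to schedule single-hop systems. The new element is the reversible construction, which combines an explicit invariant distribution with hard constraints in discrete time.

Sections 2 and 3 give the model and its LP relaxation, and Section 4 gives the lower bounds. Section 5 presents the resampling algorithm in a stationary setting, and Section 6 analyzes its invariant distribution. Section 7 turns the algorithm into a policy and proves the main results. Section 8 treats unit capacities and resource roles.

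## 2 Problem Formulation

There are activities $n=1,\dots,N$, resource types $m=1,\dots,M$, a finite state space $\mathcal S$ and a finite set of tasks $\mathcal A$. Activity $n$ starts in a given state $x_{n,1}$. If it performs task $a$ in state $x$, it earns $u_n(x,a)\ge0$, uses $r_{n,m}(x,a)\in[0,1]$ units of each resource $m$ for one period, and moves to state $x'$ with probability $P_n(x'\mid x,a)$. Transitions of different activities are independent given their states and tasks. The model of [7] has deterministic transitions.

We make two assumptions throughout.

**Pausing.** There is an idle task $a'$ that earns nothing, uses nothing, and has $P_n(x\mid x,a')=1$ for all $n$ and $x$.

**Sparsity.** For all $n,x,a$, at most $\Delta\ge1$ of the numbers $r_{n,m}(x,a)$ are nonzero. This always holds with $\Delta=M$.

A *policy* chooses the tasks $a_{n,t}$ of period $t$, possibly at random, from the history up to that period. On every sample path it must satisfy
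$$\sum_n r_{n,m}(x_{n,t},a_{n,t})\le R_m\qquad\forall m,t.$$
Let $R=\min_m R_m\ge1$. After multiplying $r_{n,m}$ by $R/R_m$, we may assume that every capacity equals $R$.

By *polynomial time* we mean that the expected number of arithmetic operations and random draws is polynomial in $N,M,|\mathcal S|,|\mathcal A|,T$ and $1/\epsilon$. We make no attempt to optimize constants.

## 3 The LP Relaxation

Let $\phi_{n,x,a,t}$ stand for the probability that activity $n$ performs task $a$ in state $x$ in period $t$. The stochastic form of the edge LP of [7] is
$$
\begin{array}{lll}
\max & \sum_{n,x,a,t}u_n(x,a)\phi_{n,x,a,t}\\
\text{s.t.} & \sum_{n,x,a}r_{n,m}(x,a)\phi_{n,x,a,t}\le R & \forall m,\ t\le T,\\
& \sum_a\phi_{n,x,a,1}=\mathbf 1\{x=x_{n,1}\} & \forall n,x,\\
& \sum_a\phi_{n,x,a,t+1}=\sum_{\bar x,\bar a}P_n(x\mid\bar x,\bar a)\phi_{n,\bar x,\bar a,t} & \forall n,x,\ t<T,\\
& \phi\ge0 .
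\end{array}
$$
Denote its value by $J_{\rm LP}(T)$. Every policy induces a feasible solution, so no policy has expected total utility above $J_{\rm LP}(T)$ in $T$ periods.

Fix an optimal $\phi$. Suppose that activity $n$, at its $s$th step and in state $x$, chooses task $a$ with probability proportional to $\phi_{n,x,a,s}$. This produces a random *trajectory* $\omega_n$ of $T$ state-task pairs, whose $s$th pair has distribution $\phi_{n,\cdot,\cdot,s}$. Let $\nu_n$ be the law of $\omega_n$. The expected utilities of these trajectories sum to $J_{\rm LP}(T)$. Because idling preserves the state, pauses can be inserted into a trajectory without changing its law.

## 4 Limits to Approximation

We first determine what can be hoped for. We use the following estimate [14, Proposition 7.3.2]. If $X$ is binomial with $2R$ trials and success probability $1/2$, then for integers $0\le h\le R/4$,
$$\Pr[X\ge R+h]\ge\tfrac1{15}e^{-8h^2/R}.$$

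**Theorem 1.** *Let $0<\epsilon\le1/32$, let $\Delta$ be a positive integer, and let $R$ be an integer with*
$$8\le R\le\frac1{256\,\epsilon^2}\ln\frac{\Delta}{222\,\epsilon}.$$
*There is an instance on which every policy has expected utility less than $(1-\epsilon)J_{\rm LP}(T)$ in $\lfloor(1+\epsilon)T\rfloor$ periods.*

**Proof:** Take $N=2R$, $M=\Delta$ and $T=\lceil1/\epsilon\rceil-1$. Each activity must perform $T$ tasks in order and earns 1 for the last. The first task uses no resources. Each later task uses one unit of every resource in a uniformly random subset, drawn when the preceding task is performed. If nobody idles, all expected loads are at most $R$, so $J_{\rm LP}(T)=N$.

Since $\epsilon T<1$, an activity that ever idles earns nothing. Draw all subsets in advance. For each resource and each of the $T-1$ later tasks, count the activities that need the resource for that task. These counts are independent binomial variables, and there are at least $\Delta/(2\epsilon)$ of them. Let $h=\lceil4\epsilon R\rceil\le R/4$. Then $8h^2/R\le256\epsilon^2R+2$, so each count reaches $R+h$ with probability at least $e^{-256\epsilon^2R}/111\ge2\epsilon/\Delta$.

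With probability at least $1-1/e>1/2$, some count reaches $R+h$. In that event at least $h\ge2\epsilon N$ activities earn nothing. □

The next result uses a standard integrality gap construction (see [3]), once across resources and once across time.

**Theorem 2.** *Let $N>R\ge1$ be integers. Each of the following holds for some deterministic instance.*

*(i) Here $T=1$, $\Delta=\binom{N-1}{R}$, and no policy earns more than $2e\Delta^{-1/R}J_{\rm LP}(T)$ in one period.*

*(ii) Here $M=\Delta=1$, and no policy earns more than $\frac{R+1}{N}J_{\rm LP}(T)$ in $T$ periods. If idling ends an activity instead of pausing it, the same bound holds for any number of periods.*

**Proof:** For (i), give each activity one task of utility 1. For each set of $R+1$ activities, create a resource of which exactly those activities use one unit. For (ii), let $T=\binom N{R+1}$ and give each activity a chain of $T$ tasks, with utility 1 for the last. Its $t$th task uses one unit if the activity belongs to the $t$th set of size $R+1$, and nothing otherwise.

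In both cases at most $R$ activities can be paid, while the LP can run each with probability $R/(R+1)$. The ratio is at most $(R+1)/N$. For (i), note that $\Delta\le(eN/R)^R$. □

## 5 Reversible Resampling

### 5.1 A Stationary Problem

In this section and the next, activity $n$ has a finite set $\Omega_n$ of *positions*, a positive probability distribution $p$ on $\Omega_n$, and a permutation $\sigma$ of $\Omega_n$ that preserves $p$. The sets $\Omega_n$ are disjoint. An activity at position $v$ needs $r_m(v)\in[0,1]$ units of each resource $m$ in order to move to $\sigma v$. At most $\Delta$ of these amounts are nonzero.

Each $\Omega_n$ is partitioned into *classes* on which consumption is constant. The algorithm will inspect a position only through its class. In Section 7, a position will contain an entire trajectory, while its class reveals only the current state and task.

A *configuration* is a vector $y\in\prod_n\Omega_n$. Write $p(y)=\prod_np(y_n)$ and $\ell_m(y)=\sum_nr_m(y_n)$. We say that $y$ *overloads* $m$ if $\ell_m(y)>R$.

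The parameters are integers $Q\ge1$ and $2\le b\le R$, and a number $\lambda\in(0,1)$. Put
$$c=R+1-b,\qquad g=2-\lambda,\qquad \eta=\frac{2\Delta Q(b+2)^3\lambda^{b-1}}{(1-\lambda)^4}.$$
Note that $1\le c\le R$. We assume that
$$\rho_m:=\sum_vp(v)r_m(v)\le\frac{c\lambda}{g}\quad\forall m,\qquad\qquad 12\Delta R\,\eta\le1-\lambda, \tag{1}$$
where $v$ ranges over the positions of all activities.

### 5.2 Groups, Records and Heaps

For each resource $m$, list the classes with $r_m>0$ in nonincreasing order of $r_m$. Cut the list into consecutive *groups*, closing a group as soon as its total probability reaches $R$. Every group has total probability less than $R+1$, and all but the last have at least $R$. This device comes from Shmoys and Tardos [17].

**Lemma 1.** *A set of positions with at most one member in each group uses at most $R$ units of every resource.*

**Proof:** Fix $m$. A position in the first group of $m$ uses at most 1. A position in a later group uses no more than the weighted average over the preceding group $G$, which is at most $\sum_{v\in G}p(v)r_m(v)/R$. The total is at most $1+\rho_m/R\le2\le R$. □

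A *record* $B$ consists of:

- a resource $m$;
- a list of *entries* $v_1,\dots,v_j$, of length $j=j(B)\ge b$, which are positions with $r_m(v_i)>0$ (repetitions are allowed);
- a *counter*, which is an integer modulo $(j+1)Q$.

Its *weight* does not depend on the counter and is
$$w(B)=\prod_{i=1}^j\frac{p(v_i)r_m(v_i)}{c}.$$

The *tags* of $B$ are its resource, the activities of its entries, and all groups (of any resource) that contain one of its entries. There are at most $1+j+\Delta j\le3\Delta j$ of them. Two records *conflict* if they share a tag.

A *heap* is a finite sequence of records, where sequences that differ by exchanges of adjacent non-conflicting records are identified. Its weight $w(H)$ is the product of the weights of its records. We write $HH'$ for concatenation. A record is *on top* if no later record conflicts with it. If $B$ is on top of $H$, then $H=H'B$ for a unique heap $H'$. For each resource, at most one record of that resource is on top.

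### 5.3 The Algorithm

The state of the algorithm is a pair $(y,H)$ of a configuration and a heap. Time is divided into *rounds*, each made of $Q$ *ordinary periods* followed by one *extra period*. In an ordinary period the algorithm performs the following step for $m=1,\dots,M$ in turn.

**Step $m$.**

**(a)** Suppose $y$ overloads $m$. Starting from an empty list, repeat the following: choose an activity $n$ with probability $r_m(y_n)/\ell_m(y)$, append $y_n$ to the list, and replace $y_n$ by a fresh sample from $p$. Stop as soon as the list has at least $b$ entries and $y$ does not overload $m$. Append to $H$ the record with resource $m$, this list, and counter 0.

**(b)** Suppose instead that $y$ does not overload $m$. If no record of resource $m$ is on top, do nothing. Otherwise add 1 to the counter of that record $B$.

- If the new value is $iQ$ with $1\le i\le j(B)$, *book* the entry $v_i$.
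- If the new value is 0, then with probability $q(y,B)$ remove $B$ and replace $y$ by $y^0$.

The configuration $y^0$ is obtained by undoing $B$. Let $j=j(B)$ and $y^j=y$. For $i=j,\dots,1$, let $y^{i-1}$ be $y^i$ with $v_i$ written into the coordinate of its activity. Call $(y,B)$ *consistent* if $y^0$ and all $y^i$ with $b\le i<j$ overload $m$. This says exactly that rule (a), started from $y^0$, can produce the list of $B$ and stop at $y$.

One replacement lowers a load by at most 1. So in any run of rule (a), each configuration $y^i$ at which a replacement is made satisfies
$$\ell_m(y^i)\ge c. \tag{2}$$
We may therefore define the probability
$$q(y,B)=\prod_{i=0}^{j-1}\frac{c}{\ell_m(y^i)}$$
for consistent pairs, and $q(y,B)=0$ for all others.

An activity is *free* in an ordinary period if it has no entry in the heap at any time during that period. It is *held* if it has an entry in the heap after step $M$. After step $M$, the algorithm *authorizes* the positions $y_n$ of the free activities. It then *advances*, replacing every $y_n$ by $\sigma y_n$ and leaving the heap unchanged.

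In an extra period the algorithm authorizes the entries booked during the round. Its state does not change.

### 5.4 Feasibility and Progress

**Lemma 2.** *The positions authorized in any period belong to distinct activities and use at most $R$ units of every resource.*

**Proof:** Consider an ordinary period and a resource $m$. Either just before or just after step $m$, the configuration does not overload $m$. The coordinates of free activities do not change during the steps, so together they use at most $R$ units.

Now consider a record that makes a booking in ordinary period $t$. Its counter moves at most once per ordinary period. Hence the record was either present initially or created no later than period $t-Q$. It cannot be removed, or make another booking, before period $t+Q$. So it is present throughout the round, including the extra period, and it books only once in that round.

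Two records that book in the same round therefore cannot conflict, since the earlier one would never be on top during the round. The booked entries thus share no activity and no group, and Lemma 1 applies. □

The records containing entries of activity $n$ conflict pairwise, so the entries of $n$ in the heap are totally ordered. Define the *true position* $z_n$ to be the earliest such entry, or $y_n$ if there is none. While $n$ has an entry in the heap, $y_n$ is only a simulated copy.

**Lemma 3.** *Suppose activity $n$ has no entry in the initial heap. Then $z_n$ moves to $\sigma z_n$ at the end of each ordinary period in which $n$ is not held, and it does not move otherwise. Each move is preceded by an authorization of $z_n$ made since the previous move.*

**Proof:** If rule (a) gives $n$ its first entry in the heap, that entry is the old $y_n$. If rule (b) removes the only record containing $n$, the earliest entry of $n$ is written last and becomes $y_n$. In all other cases the steps leave the earliest entry in place, or do not involve $n$. So only the advance moves $z_n$, and it does so exactly when $n$ is not held.

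If $n$ is free in the period of a move, then $z_n$ is authorized in that period. Otherwise the last remaining record containing $n$ was removed in that period. No earlier record containing $n$ could have been removed while this one was present. So this record contained $z_n$ for its whole life. It was created with counter 0, and its counter made a full cycle. Hence $z_n$ was booked, and by the proof of Lemma 2 it was authorized before the removal. □

### 5.5 An Invariant Measure

The next lemma is the key to the analysis.

**Lemma 4.** *Rule (a) stops with probability one. The measure $\pi(y,H)=p(y)w(H)$ is preserved by each step and by the advance.*

**Proof:** Suppose that one replacement in rule (a) records $v_i$, of activity $n$, and leads from $y^{i-1}$ to $y^i$. It has probability $p(y^i_n)\,r_m(v_i)/\ell_m(y^{i-1})$. Moreover $p(y^{i-1})p(y_n^i)=p(y^i)p(v_i)$. Therefore any possible sequence of $j$ replacements satisfies
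$$p(y^0)\Pr[\text{the sequence}\mid y^0]=p(y^j)\prod_{i=1}^j\frac{p(v_i)r_m(v_i)}{\ell_m(y^{i-1})}. \tag{3}$$
The sequence, including $y^0$, is determined by $y^j$ and $v_1,\dots,v_j$. Summing (3) and using (1) and (2),
$$\sum_{y^0\text{ overloading }m}p(y^0)\Pr[\text{at least }j\text{ replacements}\mid y^0]\le(\rho_m/c)^j\le\lambda^j.$$
Since $p$ is positive, rule (a) stops. For a complete run that ends at $y$ and creates $B$, the right side of (3) equals $p(y)w(B)q(y,B)$.

We now compute the mass that step $m$ sends into each state. There are three cases.

*Case 1: $y$ does not overload $m$, and no record of resource $m$ is on top of $H$.* The state $(y,H)$ is fixed, and no other state leads to it.

*Case 2: $y$ does not overload $m$, and $H=H'B$ with $B$ of resource $m$.* If the counter of $B$ is not 0, the state receives all the mass of the state whose counter is one less, and nothing else. That mass equals $\pi(y,H)$. If the counter is 0, it receives $(1-q(y,B))\pi(y,H)$ in this way. It also receives $p(y)w(B)q(y,B)w(H')=q(y,B)\pi(y,H)$ from $(y^0,H')$ by rule (a).

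*Case 3: $y$ overloads $m$.* The state $(y,H)$ is reached only by removals. There is one for each complete run of rule (a) from $y$. If the run ends at $y'$ and creates $B$, the corresponding removal contributes
$$p(y')w(H)w(B)q(y',B)=p(y)w(H)\Pr[\text{the run}\mid y].$$
These contributions sum to $\pi(y,H)$.

Finally, the advance preserves $\pi$ because $\sigma$ preserves $p$. □

## 6 The Distribution of the Heap

We now show that $\pi$ can be normalized, that its heap rarely contains any given position, and that it is easy to sample. Put
$$\mu(B)=g^{j(B)}w(B),\qquad\theta=\frac{1-\lambda}{6\Delta}.$$

**Lemma 5.** *For every position $v$ and every tag $\tau$,*
$$\sum_{B\text{ with entry }v}j(B)\mu(B)\le\eta\,p(v),\qquad\sum_{B\text{ with tag }\tau}j(B)\mu(B)\le\theta.$$

**Proof:** For $j=b+i$ we have $j(j+1)(j+2)\le(b+2)^3\binom{i+3}3$. Hence
$$\Sigma:=\sum_{j\ge b}j^2(j+1)\lambda^{j-1}\le\frac{(b+2)^3\lambda^{b-1}}{(1-\lambda)^4}.$$
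A record of length $j$ with entry $v$ has at most $\Delta$ possible resources, $j$ possible places for $v$, and $(j+1)Q$ possible counters. The entry $v$ contributes a factor of at most $gp(v)/c\le2p(v)$ to $\mu$. By (1), summing over any other entry contributes a factor of at most $\lambda$. So the first sum is at most $2\Delta Q\Sigma\,p(v)\le\eta p(v)$.

Summing over $v$ bounds the second sum by $\eta$ when $\tau$ is an activity, and by $(R+1)\eta$ when $\tau$ is a group. When $\tau$ is a resource, the sum is at most $\sum_{j\ge b}j(j+1)Q\lambda^j\le\eta$. By (1), $(R+1)\eta\le\theta$. □

A record in a heap has *level* 0 if no earlier record conflicts with it. Otherwise its level is one more than the largest level of an earlier conflicting record. Records on the same level share no tags. The levels determine the heap, because listing the records level by level keeps every conflicting pair in order. A *pyramid* is a heap with exactly one record on level 0, called its *base*.

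Consider the following branching process. For each of its tags $\tau$, independently, a record has at most one *$\tau$-child*. This child equals $B$ with probability $\mu(B)$, for each record $B$ with tag $\tau$. By Lemma 5, there is no $\tau$-child with probability at least $1-\theta$.

**Lemma 6.** *The pyramids $P$ with base $B$ can be encoded by distinct trees, such that the process started from $B$ produces the tree of $P$ with probability at least $w(P)/\mu(B)$. In particular, their total weight is at most $\mu(B)$.*

**Proof:** Fix an order on tags. For a record on level $h+1$, take the first tag $\tau$ that it shares with level $h$. Make it the $\tau$-child of the unique record on level $h$ with that tag. No record receives two $\tau$-children. Depth in the tree equals level, so the tree determines $P$.

We have $(1-\theta)^{3\Delta}\ge1-(1-\lambda)/2\ge1/g$. So the missing children of a record $B'$ contribute a factor of at least $g^{-j(B')}$ to the probability of the tree. That probability is thus at least
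$$\frac1{\mu(B)}\prod_{B'\in P}\mu(B')g^{-j(B')}=\frac{w(P)}{\mu(B)}.\qquad\square$$

Take an occurrence of $B$ in a heap $H$. Collect it together with all records reachable from it by repeatedly passing to a later conflicting record. These records form a pyramid $P$ with base $B$, and they can be moved to the end, so that $H=H'P$. We call this *splitting off* the occurrence. The sampler below is based on this operation; decompositions into pyramids are also used for sampling in [1].

**Lemma 7.** *The sum $Z=\sum_Hw(H)$ is finite. If $H$ has distribution $w/Z$, then for every position $v$,*
$$\Pr[v\text{ is an entry of }H]\le\eta\,p(v),$$
*and the expected total number of entries is at most $M$. Such an $H$ can be sampled in polynomial time, provided there are polynomially many classes, their probabilities are known, and $p$ can be sampled in polynomial time conditional on a class.*

**Proof:** Let $\mathcal P_m$ consist of the empty heap and of the pyramids whose base has resource $m$ and whose records all have resources at most $m$. Consider a heap whose records have resources at most $m$. Split off its earliest record of resource $m$, if there is one. This removes every record of resource $m$. It gives a bijection with pairs $(H',P)$, where the records of $H'$ have resources less than $m$ and $P\in\mathcal P_m$.

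By induction, every heap is uniquely a product $P_1\cdots P_M$ with $P_m\in\mathcal P_m$. By Lemmas 5 and 6, the total weight $Z_m$ of $\mathcal P_m$ lies in $[1,1+\theta]$. So $Z=\prod_mZ_m$ is finite, and under $w/Z$ the factors $P_m$ are independent.

Splitting off maps heaps with a marked occurrence of $B$ injectively to pairs $(H',P)$ in which $P$ has base $B$. By Lemma 6, the expected number of occurrences of $B$ is at most $\mu(B)$. Both stated bounds now follow from Lemma 5.

To sample $P_m$, draw a child for the tag $m$ and run the branching process from it. If there is no child, the outcome encodes the empty heap. Each $P\in\mathcal P_m$ is encoded by the outcome with some probability $f(P)\ge w(P)/2$. Accept such an outcome with probability $w(P)/(2f(P))$, reject all other outcomes, and repeat until one is accepted. A trial succeeds with probability $Z_m/2\ge1/2$, and the result has the required law.

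Each tag produces on average at most $3\Delta\theta\le1/2$ new tags and at most $\theta$ entries. So a trial has bounded expected size. It remains to draw a $\tau$-child. The records with resource $m'$, length $j$ and tag $\tau$ have total $\mu$-mass
$$(j+1)Q\,(g/c)^j\,(\rho_{m'}^j-\bar\rho^{\,j}).$$
If $\tau$ is an activity or a group, $\bar\rho$ is the part of $\rho_{m'}$ due to positions outside $\tau$. If $\tau$ is a resource, $\bar\rho$ is 0 for $\tau=m'$ and $\rho_{m'}$ otherwise. These masses sum over $j$ in closed form, which also gives $w(P)/f(P)$. Given $m'$ and $j$, the counter is uniform. The entries are independent draws proportional to $p(v)r_{m'}(v)$, conditioned on the record having tag $\tau$, and they can be drawn one at a time. □

## 7 Task Assignment

The LP solution changes with time, while Section 5 requires stationarity. We bridge this gap with random delays. The resampling algorithm is restarted a number of times that depends only on the accuracy.

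### 7.1 The Policy

Fix $0<\delta\le1/16$, an integer $2\le b\le R$, and a number $0<\lambda\le1-\delta$ such that
$$\Delta^2R^4\lambda^{b-1}\le\delta^{12}. \tag{4}$$
Let $Q=\lceil1/\delta\rceil$, and define $c$, $g$ and $\eta$ as in Section 5.1. Since $Q\le2/\delta$ and $b+2\le4R$,
$$12\Delta R\,\eta\le3072\,\delta^{-5}\Delta^2R^4\lambda^{b-1}\le\delta^4. \tag{5}$$
Put
$$\alpha=\frac{c\lambda}{gR},\qquad W=\lceil\delta T\rceil,\qquad L=\lceil\delta W\rceil,\qquad K=\left\lceil\frac{T+W-1}{L}\right\rceil .$$

We first describe the policy as if the independent trajectories $\omega_n\sim\nu_n$ were drawn in advance. *Admit* each activity independently with probability $\alpha$. Let $\tilde\omega_n=\omega_n$ if $n$ is admitted, and let $\tilde\omega_n$ be a special blank trajectory otherwise. All steps of the blank trajectory, and all steps with index outside $\{1,\dots,T\}$, are *blank*: they use nothing and require no action. Give each activity an independent delay $d_n$, uniform on $\{0,\dots,W-1\}$.

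The policy runs in *blocks* $k=0,\dots,K-1$. Block $k$ uses the following stationary problem.

- A position of activity $n$ is a pair $(\omega,s)$, where $\omega$ is a possible value of $\tilde\omega_n$ and $s$ lies in the window $I_k=\{kL+2-W,\dots,kL+1\}$.
- Its probability is $\Pr[\tilde\omega_n=\omega]/W$.
- Its class is the state-task pair at step $s$ of $\omega$, or "blank". This determines its consumption.
- The map $\sigma$ increases $s$ by one, cyclically within $I_k$.

The LP constraints give $\rho_m\le\alpha R=c\lambda/g$. Together with (5), this verifies (1).

At the start of block $k$, set $y_n=(\tilde\omega_n,s_{n,k})$, where $s_{n,k}=kL+1-d_n$, and draw a fresh heap from $w/Z$. Run the algorithm of Section 5.3 for $L'=L+\lfloor\delta L\rfloor$ ordinary periods, with an extra period after every $Q$th. We say that activity $n$ *fails* in the block if it has an entry in the initial heap, or if it is held in more than $\lfloor\delta L\rfloor$ ordinary periods.

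An activity is *live* if it is admitted, has $d_n\ge L-1$, and has not yet failed. When the true position $(\omega_n,s)$ of a live activity is authorized, the activity performs step $s$ of its trajectory, unless that step is blank or has already been performed. In all other cases activities idle. Activities that are not live continue to take part in the computation in exactly the same way.

### 7.2 Analysis

**Lemma 8.** *The construction above is a policy. It runs in polynomial time, with $1/\delta$ in place of $1/\epsilon$, and uses at most $(1+5\delta)T$ periods. For every $n$ and every trajectory $\omega$, the probability that $\omega_n=\omega$ and activity $n$ performs all of its steps is at least $(1-2\delta)\,\alpha\,\nu_n(\omega)$.*

**Proof:** *Length.* Since $L-1\le W-1<\delta T$, we have $KL\le T+W+L-2\le(1+2\delta)T$. The number of periods is at most $(1+\delta)^2KL\le(1+5\delta)T$. Since $L\ge\delta^2T$, we also have $K\le2/\delta^2$.

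*Order of steps.* Count blank steps as performed. We claim that an activity that is live at the start of block $k$ has performed all steps before $s_{n,k}$. This holds for $k=0$ because $s_{n,0}\le1$.

During the block, Lemma 3 shows that the true position of a live activity leaves a step only after that step has been performed. If the position wraps around the window, it returns to steps that have already been performed. So steps are performed in order, and the true position is never beyond the first unperformed step.

An activity that does not fail moves at least $L$ times. Since $d_n\ge L-1$, its first $L$ positions have indices $s_{n,k},\dots,s_{n,k+1}-1$, all in $I_k$. This proves the claim. Since $s_{n,K}>T$, an activity that is live at the end has performed its whole trajectory.

*Implementation.* Lemma 2 gives feasibility on every sample path. The algorithm inspects only classes, and it uses the trajectory of a live activity only at its true position. The state-task pair there has either been performed already or is the next one. In the second case its state is the current state of the activity, by the pausing assumption, and its task is drawn by the policy. So no future transition is needed.

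When an activity is no longer live, the policy simulates the rest of its trajectory. Whether real or simulated, each new transition has conditional law $P_n$ given the past. The joint law is therefore the same as if the trajectories had been drawn in advance.

There are at most $N(|\mathcal S||\mathcal A|+1)$ classes, and their probabilities are determined by $\phi$. Sampling a position of a given class amounts to drawing $s$ and then a Markov trajectory conditional on its $s$th pair. So the sampler of Lemma 7 applies. The work in a step is at most a polynomial times one plus the number of entries in the heap before and after it. By Lemma 7 and the stationarity shown next, the expected work is polynomial.

*Failures.* Fix a block. The initial positions $(\tilde\omega_n,s_{n,k})$ are independent with law $p$, and they are independent of the initial heap. We do not condition on the outcomes of earlier blocks, and the evolution of $(y,H)$ does not depend on which activities are live. By Lemma 4, the state has law $\pi/Z$ after every step.

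Let $E$ be the event that $n$ is admitted and $\omega_n=\omega$, so that $\Pr[E]=\alpha\nu_n(\omega)$. The initial heap is independent of $E$. By Lemma 7 it contains an entry of $n$ with probability at most $\eta$.

Suppose that $E$ occurs and that $n$ has no entry in the initial heap. Whenever $n$ is held, the heap contains its true position, which has the form $(\omega,s)$. In any given ordinary period, Lemma 7 bounds the probability that the heap contains such a position by
$$\sum_{s\in I_k}\eta\,p(\omega,s)=\eta\Pr[E].$$
By Markov's inequality, the probability that $E$ occurs and $n$ fails in this block is at most
$$\left(1+\frac{L'}{\lfloor\delta L\rfloor+1}\right)\eta\Pr[E]\le\frac{2\eta}{\delta}\Pr[E].$$
Summing over the blocks gives at most $4\eta\delta^{-3}\Pr[E]\le\delta\Pr[E]$, by (5). Finally, the event $d_n<L-1$ is independent of $E$ and has probability $(L-1)/W<\delta$. □

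Since utilities are nonnegative, the expected utility of the policy is at least $(1-2\delta)\alpha J_{\rm LP}(T)$. It remains to choose the parameters.

### 7.3 Performance Guarantees

The following is our main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under the assumptions of Section 2. If $0<\epsilon\le1/2$ and*
$$R\ge\frac{C}{\epsilon^2}\ln\frac\Delta\epsilon,$$
*then a polynomial-time policy earns expected utility at least $(1-\epsilon)J_{\rm LP}(T)$ within $\lfloor(1+\epsilon)T\rfloor$ periods. Moreover, each activity completes its LP trajectory with probability at least $1-\epsilon$, conditional on that trajectory.*

**Proof:** Take $\delta=\epsilon/8$, $\lambda=1-\delta$ and $b=\lceil\delta R\rceil+1$. Choose $C$ so that $\xi:=\delta^2R\ge44\ln(\Delta/\delta)$. Then $2\le b\le R$ and $\lambda^{b-1}\le e^{-\xi}$. Since $\xi^4e^{-\xi/2}\le76\le\delta^{-2}$,
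$$\Delta^2R^4\lambda^{b-1}\le\Delta^2\delta^{-10}e^{-\xi/2}\le\Delta^2\delta^{-10}(\delta/\Delta)^{22}\le\delta^{12}.$$
So (4) holds. Also $c\ge(1-2\delta)R$ and $\lambda/g\ge1-2\delta$. Hence $(1-2\delta)\alpha\ge1-6\delta\ge1-\epsilon$, and Lemma 8 completes the proof. □

For comparison with [7], we give a bound on average utility that needs no additional periods. Let $\overline u=\max_{n,x,a}u_n(x,a)$ and $z^*_{\rm LP}=J_{\rm LP}(T)/(NT)$.

**Corollary 1.** *Under the assumptions of Section 2, there is a polynomial-time policy for $T$ periods whose expected utility, averaged over activities and periods, is at least*
$$z^*_{\rm LP}-O\!\left(\overline u\sqrt{\frac{\ln(2\Delta R)}{R}}\right),$$
*with an absolute implied constant.*

**Proof:** Let $\epsilon=\sqrt{C\ln(2\Delta R)/R}$. The claim is trivial if $\epsilon>1/2$. It is also trivial if $R\ge N$, since the constraints are then vacuous. Otherwise $1/\epsilon\le\sqrt R$, and the hypothesis of Theorem 3 holds.

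Apply the theorem with the largest horizon $T'$ such that $\lfloor(1+\epsilon)T'\rfloor\le T$. Then $(1+\epsilon)(T'+1)\ge T+1$, so $T-T'\le2\epsilon T$. Truncating an optimal LP solution gives $J_{\rm LP}(T')\ge J_{\rm LP}(T)-2\epsilon TN\overline u$. The error in average utility is at most $3\epsilon\overline u$. □

By Theorem 2(ii), $\overline u$ cannot be replaced here by the time-averaged quantity $\overline U$ of [7].

The same policy handles small capacities. For fixed $\epsilon$, the next bound matches the one-period obstruction of Theorem 2(i) up to a constant factor in the exponent.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, under the assumptions of Section 2, for all $R\ge2$ and $0<\epsilon\le1/2$, a polynomial-time policy earns expected utility at least*
$$c_0\,\epsilon^{48/R}\Delta^{-8/R}J_{\rm LP}(T)$$
*within $\lfloor(1+\epsilon)T\rfloor$ periods.*

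**Proof:** Take $\delta=\epsilon/8$, $b=\lfloor R/2\rfloor+1$ and $\lambda=\frac12\left(\delta^{12}\Delta^{-2}R^{-4}\right)^{4/R}$. Since $b-1\ge R/4$, condition (4) holds. Since $c\ge R/2$, we have $\alpha\ge\lambda/4$. The factor $8^{-48/R}R^{-16/R}$ is bounded away from zero for $R\ge2$, so Lemma 8 gives the result. □

## 8 Unit Capacities and Resource Roles

Suppose that, before the normalization of Section 2, all consumptions are 0 or 1 and all capacities $R_m$ are positive integers. Theorem 4 covers $R\ge2$, so let $R=1$. After normalization, each use of resource $m$ has size $1/R_m$.

Run the construction with $b=2$ and $c=1$. The relations $1\le c\le R$ and $b+2\le4R$ still hold. Apart from these, the conditions $b\le R$ and $c=R+1-b$ were used only in Lemma 1 and in inequality (2), and both remain valid:

- The classes that use $m$ have total probability $R_m\rho_m<R_m$. They form at most $R_m$ groups, which gives Lemma 1.
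- An overload involves at least $R_m+1$ users. One replacement leaves at least $R_m$ of them, which gives (2).

Lemma 8 therefore applies with $\delta=\epsilon/8$ and $\lambda=\delta^{12}/\Delta^2$. Combining this with Theorem 4, we obtain the following.

**Theorem 5.** *Under the assumptions of Section 2, suppose that consumptions are 0 or 1 and that capacities are arbitrary positive integers. For $0<\epsilon\le1/2$, a polynomial-time policy earns expected utility at least $(\epsilon/\Delta)^{O(1)}J_{\rm LP}(T)$ within $\lfloor(1+\epsilon)T\rfloor$ periods.*

Farias and Van Roy also consider tasks that call for *roles*, each to be filled by a qualified resource unit. Suppose a task calls for at most $\Delta$ units, and that units with identical qualifications come in pools of at least $\Delta R$. Treat each pool as a resource type, measured in multiples of $\Delta$ units. Treat a task together with an assignment of its roles to qualified pools as a single task. The result is an instance of our model, of polynomial size for fixed $\Delta$. Theorems 3 and 4 then apply, with no dependence on the number of roles or pools.

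Two questions remain. The instance of Theorem 1 has a horizon of about $1/\epsilon$, and we do not know whether the term $\ln(1/\epsilon)$ is needed for much longer horizons. We also do not know whether Theorem 4 extends to $1\le R<2$ when consumptions are arbitrary numbers in $[0,1]$.
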